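# Sampled Context Tree Weighting: All Variable Orderings in Amortized Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Context Tree Weighting takes $O(D)$ time per symbol, but it reads its $D$ context variables in a fixed order. Allowing $K$ skips costs $O(D^{2K+1})$ with Skip Context Tree Switching, and averaging over all orderings costs $2^{\Theta(D)}$. We give a randomized predictor for binary sequences that competes with all orderings using $O(D)$ expected amortized arithmetic operations per symbol. The data may be adversarial, provided they do not depend on the current round's coins. With high probability, the regret against every tree $\mathcal S$ is at most the asymptotically optimal $\frac{|\mathcal S|}{2}\ln n$ plus a term $|\mathcal S|D^{2K+O(1)}$ that is independent of $n$. Here $K$ counts the tree's departures from the default order and need not be known. As part of the proof we show that any Bayesian mixture over binary finite-context sources, if it can be evaluated from the counts at a fixed cost, can be matched to within $O(1)$ nats, with high probability, in constant amortized time after a start-up cost. If learning $K$-sparse noisy parities requires time $D^{\Omega(K)}$, then the exponent of our additive term must be linear in $K$.

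## 1. Introduction

Sequential prediction with context trees is used in data compression, language modelling and model-based reinforcement learning. Context Tree Weighting (CTW; Willems et al., 1995) owes its place there to two properties. It spends $O(D)$ operations per symbol on contexts of length $D$. Its regret against a suffix tree with $|\mathcal S|$ leaves is $\frac{|\mathcal S|}{2}\ln n$ plus a constant, and that coefficient is optimal.

A suffix tree must read every recent symbol before it can read an older one, so a single distant dependence can require exponentially many leaves. The class III algorithm of Willems et al. (1996) lets the tree read variables in any order, at an exponential cost per symbol. Bellemare, Veness and Talvitie (2014) proposed an intermediate solution. Their Skip Context Tree Switching (SkipCTS) admits $K$ skips per context and takes $O(D^{2K+1})$ time per symbol. They identify this cost as its main drawback.

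These algorithms suggest that a richer class of orderings must be paid for at every symbol. Our main contribution, Sampled Context Tree Weighting (SampledCTW), shows that it can be paid for once. This randomized algorithm has the amortized running time of CTW, the model class of the class III algorithm, and the optimal coefficient of $\ln n$ (Theorem 3). The cost of finding the ordering moves into an additive term of the regret, which is polynomial in $D$ for each fixed number of skips.

| Algorithm | Trees | Time per symbol | Coefficient of $\ln n$ | Additive term |
|---|---|---|---|---|
| CTW | no skips | $O(D)$ | $s/2$ | $O(s)$ |
| SkipCTS | $K$ skips, $K$ given | $O(D^{2K+1})$ | $s/2+\text{depth}+1$ | $O(s\ln D)$ |
| Class III | all | $2^{\Theta(D)}$ | $s/2$ | $O(s\ln D)$ |
| SampledCTW | all | $O(D)$ | $s/2$ | $O(sD^{2K+5}\ln D)$ |

*Table 1. Regret bounds against a tree with $s$ leaves. In the last row the time is expected and amortized, the regret holds with any fixed confidence, and $K$ counts forward and backward jumps along a path.*

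Two further results accompany the main theorem. The first is not specific to trees. Consider a Bayesian mixture over binary sources with $M$ contexts that can be evaluated from the counts in $C$ operations. Its loss can be matched to within $O(1)$, with high probability, in total time $O(n)+(MC)^{O(1)}$ (Theorem 2). In particular, the loss of the class III algorithm can be matched in total time $O(Dn)+2^{O(D)}$.

The second shows that the one-time payment is needed. Under the sparse noisy parity conjecture, either the time per symbol or the constant in the regret must be $D^{\Omega(K)}$ (Theorem 4).

## 2. Background

At round $t$ a predictor sees a context $z_t$, announces a distribution on $\{0,1\}$, and then sees a symbol $x_t$. We write $\rho(x_{1:n})$ for the product of the probabilities it gave to the first $n$ symbols. Its loss is $-\ln\rho(x_{1:n})$. Unless stated otherwise, $z_t\in\{0,1\}^D$ with $D\ge2$. The usual choice is $z_t(i)=x_{t-i}$, with zeros before time 1, but our upper bounds allow arbitrary contexts. For $\theta\in[0,1]$ we write $\theta(1)=\theta$ and $\theta(0)=1-\theta$.

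Our predictors toss fresh coins in each round. Throughout, **the pair $(z_t,x_t)$ may depend on everything in earlier rounds, but not on the coins of round $t$**. This covers all individual sequences and all stochastic sources. We write $\mathbb E_t$ for expectation over the coins of round $t$, given the past and $(z_t,x_t)$.

As is customary for CTW, we count arithmetic operations on reals, including $\exp$ and $\ln$, and ignore rounding. A memory access or a uniform random draw also costs one operation. All constants in $O(\cdot)$ are absolute.

We use two facts repeatedly. The first is $e^y\le1+y+y^2$ for $|y|\le1$. The second is Ville's inequality: a nonnegative supermartingale that starts at 1 ever exceeds $1/\delta$ with probability at most $\delta$.

### 2.1. Bayesian Mixture Models

Suppose there are $M$ possible contexts. A *cell* is a pair $\alpha=(z,x)$ of a context and a symbol. A source $\theta\in[0,1]^M$ gives this cell the conditional probability $\theta_\alpha=\theta_z(x)$. Let $m$ be a vector of cell counts, with total $|m|$. A prior $\mu$ defines the mixture
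$$\xi(m)=\int\theta^m\,d\mu(\theta),\qquad \theta^m:=\prod_\alpha\theta_\alpha^{m_\alpha}.$$
We write $\xi(x_{1:n})$ for its value at the counts of the first $n$ rounds.

We say that $\xi$ has *cost* $C$, a positive integer, if $\xi(m)$ can be computed from any $m$ in $C$ operations. The computation may use tables of $k!$ and $\Gamma(k+\frac12)$ for $k\le|m|+1$, which take $O(1)$ operations per round to maintain.

For a single context, the $\mathrm{Beta}(\frac12,\frac12)$ prior gives the KT estimator (Krichevsky & Trofimov, 1981). It has cost $O(1)$. Its loss on $k$ symbols exceeds that of the best Bernoulli parameter by at most $\frac12\ln(1+k)+\ln2$ (Willems et al., 1995).

### 2.2. Prediction Trees

A *node* is a sequence $u=((i_1,b_1),\dots,(i_l,b_l))$ with $0\le l\le D$, $i_k\in\{1,\dots,D\}$ and $b_k\in\{0,1\}$. Its *route* is $(i_1,\dots,i_l)$, and the empty node $\epsilon$ is the root. A node is *active* at round $t$ if $z_t(i_k)=b_k$ for all $k$. Each route has exactly one active node. With $i_0=0$, the number of *jumps* of $u$ is
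$$\kappa(u)=|\{k:i_k\ne i_{k-1}+1\}|.$$

A *tree* is grown from the root by repeatedly replacing a leaf $u$ with the two nodes $u(i,0)$ and $u(i,1)$, for some $i$ not in the route of $u$. We denote a tree and its leaf set by $\mathcal S$, and put $K(\mathcal S)=\max_{c\in\mathcal S}\kappa(c)$. Suffix trees have $K(\mathcal S)=0$. The $K$-skip trees of Bellemare et al. have increasing routes and $K(\mathcal S)\le K$.

If $c_t$ is the leaf active at round $t$, the regret against $\mathcal S$ is
$$\mathcal R_n(\rho,\mathcal S)=-\ln\rho(x_{1:n})-\min_{\theta\in[0,1]^{\mathcal S}}\sum_{t\le n}-\ln\theta_{c_t}(x_t).$$

### 2.3. The Class III Mixture

For a subcube $c\subseteq\{0,1\}^D$, let $\mathrm{KT}(c)$ be the KT probability of the symbols whose contexts lie in $c$. Let $F$ be the set of free coordinates of $c$. Put $\xi_c=\mathrm{KT}(c)$ if $F$ is empty, and otherwise
$$\xi_c=\tfrac12\mathrm{KT}(c)+\frac1{2|F|}\sum_{i\in F}\xi_{c\cap\{z(i)=0\}}\,\xi_{c\cap\{z(i)=1\}}.$$
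The value $\xi_{\rm III}$ at the whole cube is the class III mixture, with a convenient choice of prior weights. There are $3^D$ subcubes, so its cost is $O(D3^D)$. Each tree has prior weight at least $(4D)^{-|\mathcal S|}$. The KT bound and Jensen's inequality therefore give
$$\mathcal R_n(\xi_{\rm III},\mathcal S)\le\frac{|\mathcal S|}2\ln\Big(1+\frac n{|\mathcal S|}\Big)+|\mathcal S|\ln(8D).\tag{1}$$

## 3. Sampled Context Tree Weighting

SampledCTW has two phases. Phase I visits at most three paths per round in a tree that contains every ordering. Its regret is polynomial in the logarithm of its duration, so it can run for $2^{\Theta(D)}$ rounds. By then an occasional exact evaluation of $\xi_{\rm III}$ is affordable. Phase II makes such evaluations and interpolates between them.

The interpolation is needed because stale predictions lose the optimal coefficient. A KT estimator refreshed every $B$ rounds has regret about $\frac B2\ln n$ on the sequence $0^B1^B0^B1^B\cdots$. We will see that a correction computed from *one* randomly chosen recent symbol removes this loss.

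### 3.1. The Sampled Tree

Fix an integer $H\ge\max(D,3)$, and put $N=2^H$ and $\lambda=1/(100H)$. Let $\mathcal I$ consist of the $2H$ intervals
$$[2^{-k-1},2^{-k}]\quad\text{and}\quad[1-2^{-k},1-2^{-k-1}],\qquad1\le k\le H.$$
They cover $[\frac1{2N},1-\frac1{2N}]$.

Each node $u$ has a set $A_u$ of at most $3H$ actions. There is a *stop* action for each $I\in\mathcal I$. If $u$ has length less than $D$, there is also a *split* action for each $i\in\{1,\dots,D\}$. A pair $v=(u,I)$ is a *terminal*, and it is active when $u$ is. It stores three numbers:

- a parameter $\theta_v\in I$, initially the midpoint of $I$;
- an accumulator $G_v$, initially $|I|^{-2}$, where $|I|$ is the length of $I$;
- a score $L_v$, initially 0.

Define a distribution $\pi$ on routes as follows. Choose the length uniformly from $\{0,\dots,D\}$. Each index is the cyclic successor of the previous one with probability $1-1/D$, and is uniform otherwise. Writing $\pi(u)$ for the probability of the route of $u$, set
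$$q_u=\frac{\pi(u)}{H|A_u|},\qquad\eta_u=\lambda q_u.$$
Since $(1-1/D)^D\ge\frac14$, we have $\pi(u)\ge D^{-2\kappa(u)}/(4(D+1))$. Hence
$$1/\eta_u=O\big(D^{2\kappa(u)+1}H^3\big).\tag{2}$$

The scores determine values $V_u$ and weights $w_u$ recursively:
$$Q_u(I)=L_{(u,I)},\qquad Q_u(i)=V_{u(i,0)}+V_{u(i,1)},$$
$$V_u=-\frac1{\eta_u}\ln\Big(\frac1{|A_u|}\sum_{a\in A_u}e^{-\eta_uQ_u(a)}\Big),\qquad w_u(a)\propto e^{-\eta_uQ_u(a)}.\tag{3}$$

A *walk* at an active node $u$ draws an action from $w_u$. On a split $i$ it moves to $u(i,z_t(i))$ and continues. On a stop $I$ it ends at $(u,I)$.

Let the path from the root to a terminal $v$ pass through nodes $u_0,\dots,u_l$ with actions $a_0,\dots,a_l$. Define
$$P_k=\prod_{j=k}^{l}w_{u_j}(a_j),\quad P_{l+1}=1,\qquad P(v)=P_0,\qquad r(v)=\sum_{k=0}^{l}q_{u_k}P_{k+1}.$$
If $v$ is active, a walk from the root ends there with probability $P(v)$. The last and first terms of the sum show that
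$$r(v)\ge q_{u_l},\qquad r(v)\ge q_\epsilon P(v).\tag{4}$$

### 3.2. Algorithm

**Phase I (rounds $t\le N$).** Take two independent walks from the root, ending at $v_1$ and $v_2$. Predict with the parameter $(\theta_{v_1}+\theta_{v_2})/2$. Once $x_t$ is seen, define for active terminals
$$\ell_t(v)=-\ln\theta_v(x_t),\qquad\Delta_t(v)=\ell_t(v)-\ell_t(v_1),\qquad F_t(v)=\Delta_t(v)-2\lambda\Delta_t(v)^2.$$
Losses lie in $[0,\ln2N]\subseteq[0,H]$. Thus $|\Delta_t|\le H$ and $|F_t|\le1.02|\Delta_t|$.

With probability $1/H$, and using independent coins, *explore*:

1. Draw a route from $\pi$ and go to its active node $u$. Take a uniformly random action there, and continue as a walk until a terminal $v$ is reached.
2. Add $F_t(v)/r(v)$ to $L_v$. Recompute (3) along the path from $v$ to the root.
3. If the uniformly random action was itself a stop $I$, let $g$ be the derivative of $\theta\mapsto-\ln\theta(x_t)$ at $\theta_v$. Add $g^2$ to $G_v$, and then replace $\theta_v$ with the point of $I$ nearest to $\theta_v-4g/G_v$.

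In a given round, an active terminal $v=(u,I)$ undergoes step 2 with probability exactly $r(v)$. It undergoes step 3 with probability exactly $q_u$.

A node is stored only once it lies on an updated path. Other nodes have value 0 and uniform weights. Each stored node keeps an alias table, which is built in $O(H)$ time and samples $w_u$ in $O(1)$ time (Vose, 1991). A prediction therefore costs $O(D)$ and an exploration costs $O(DH)$. The expected cost of a round is $O(D)$.

**Phase II (rounds $t>N$).** We describe this phase for any mixture $\xi$ of cost $C$ on $M$ contexts. Let $\zeta=\frac12\xi+\frac12\xi_{\rm unif}$, where $\xi_{\rm unif}$ has the uniform prior on $[0,1]^M$. Then $\zeta$ has cost $O(C+M)$. Write $e_\alpha$ for a unit count vector, and put
$$p_\alpha(m)=\frac{\zeta(m+e_\alpha)}{\zeta(m)},\qquad\nabla_\beta p_\alpha(m)=p_\alpha(m+e_\beta)-p_\alpha(m),\qquad B=M^2(C+M).$$
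The exact prediction of $\zeta$ at counts $m$ is $p_\alpha(m)$.

The algorithm maintains the cell counts. A *refresh* records the current counts $m$, tabulates all $p_\alpha(m)$ and $\nabla_\beta p_\alpha(m)$, and empties a buffer. It costs $O(B)$. The phase begins with a refresh.

Suppose the cells observed since the last refresh are $\beta_1,\dots,\beta_j$. The algorithm draws $i$ uniformly from $\{1,\dots,j\}$ and predicts
$$\tilde p_\alpha=p_\alpha(m)+j\,\nabla_{\beta_i}p_\alpha(m),\qquad\alpha\in\{(z_t,0),(z_t,1)\}.\tag{5}$$
The second term is omitted if $j=0$. The algorithm then adds $(z_t,x_t)$ to the buffer and to the counts. It refreshes if the buffer now holds $B$ cells, or if the count of $(z_t,x_t)$ before this round was less than $t^{3/4}$.

SampledCTW uses $\xi=\xi_{\rm III}$ and $H=\lceil c_0\log_2B\rceil=O(D)$, where $c_0$ is the absolute constant of Lemma 5. It starts Phase II with all counts zero. Its only input parameter is $D$.

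### 3.3. Regret Analysis of Phase I

Lemma 1 controls the effect of one update on the root value. Lemma 2 uses it to relate the scores to the true losses, and Lemma 3 bounds the regret of each parameter. Theorem 1 combines the three.

The difficulty is that an update $F_t(v)/r(v)$ can be exponentially larger than $1/\eta_\epsilon$. Exploration ends with a walk so that this happens only when the root is correspondingly insensitive to $L_v$.

**Lemma 1.** *If $\lambda r(v)|\omega|\le\frac12$, then adding $\omega$ to $L_v$ changes $V_\epsilon$ by at least*
$$P(v)\big(\omega-2\lambda r(v)\omega^2\big).$$

*Proof.* Regard all quantities as functions of the amount $\tau$ added to $L_v$. At $u_k$, only $Q_{u_k}(a_k)$ changes. Induction up the path gives $Q_{u_k}(a_k)'=P_{k+1}$ and $V_{u_k}'=P_k$. It follows that
$$\big(\ln w_{u_k}(a_k)\big)'=-\eta_{u_k}\big(1-w_{u_k}(a_k)\big)P_{k+1}.$$
Let $h=\sum_k\eta_{u_k}P_{k+1}$, so that $h(0)=\lambda r(v)$. The display gives $|(\ln P_k)'|\le h$ for every $k$. Hence $|h'|\le h^2$, that is, $|(1/h)'|\le1$. For $|\tau|\le|\omega|$ we obtain
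$$h(\tau)\le\frac{h(0)}{1-|\tau|h(0)}\le2h(0).$$
Integrating the first of these bounds gives $P_0(\tau)\le2P_0(0)$. Thus $|V_\epsilon''|=|P_0'|\le4P_0(0)h(0)$, and Taylor's theorem completes the proof. ∎

**Lemma 2.** *Each of the following statements holds with probability at least $1-\delta$, simultaneously for all $n\le N$. Values and scores are taken after round $n$.*

*(a)* $\displaystyle-\ln\rho(x_{1:n})\le\sum_{t\le n}\ell_t(v_1)+V_\epsilon+\frac{\ln(1/\delta)}{\eta_\epsilon}$, *where $v_1$ is the first sample of round $t$.*

*(b) For a fixed terminal $v=(u,I)$,* $\displaystyle L_v\le\sum_{t\le n:\,u\text{ active}}\Delta_t(v)+\frac{\ln(1/\delta)}{\eta_u}$.

*Proof.* (a) Fix a round and drop the index $t$. The loss of the prediction, minus $\ell(v_1)$, equals
$$Y_1=\tfrac12\Delta(v_2)-\ln\cosh\big(\tfrac12\Delta(v_2)\big).$$
Apply Lemma 1 with $\omega=F(v)/r(v)$, and use $F^2\le2\Delta^2$. The decrease in $V_\epsilon$ is at most
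$$Y_2=-\frac{P(v)}{r(v)}\big(\Delta(v)-6\lambda\Delta(v)^2\big)$$
when exploration ends at $v$. Put $Y_2=0$ when there is no exploration, and let $Y=Y_1+Y_2$.

Write $s^2=\mathbb E_t\Delta(v_2)^2$. By symmetry, $\mathbb E_t\Delta(v_2)=0$. Since $\tanh y\ge y/(1+y)$ for $y\ge0$, integration gives
$$\ln\cosh(\Delta/2)\ge\frac{\Delta^2}{8+4H}\ge\frac{\Delta^2}{8H}\qquad\text{for }|\Delta|\le H.$$
So $\mathbb E_tY_1\le-s^2/(8H)$. Exploration reaches $v$ with probability $r(v)$, independently of $v_1$, so $\mathbb E_tY_2=6\lambda s^2$. Therefore $\mathbb E_tY\le-s^2/(16H)$.

We also have $|Y_1|\le|\Delta(v_2)|$ and $|Y_2|\le1.06\,|\Delta(v)|P(v)/r(v)$. By (4),
$$|Y|\le3H/q_\epsilon,\qquad\mathbb E_tY^2\le2s^2+2(1.06)^2s^2/q_\epsilon\le5s^2/q_\epsilon.$$
Since $\eta_\epsilon=q_\epsilon/(100H)$, it follows that
$$\mathbb E_te^{\eta_\epsilon Y}\le1+\eta_\epsilon\Big(-\frac{s^2}{16H}+\frac{s^2}{20H}\Big)\le1.$$
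Apply Ville's inequality to the product over rounds, recalling that $V_\epsilon$ starts at 0.

(b) In a round where $u$ is active, the increment $\omega$ of $L_v$ is $F(v)/r(v)$ with probability $r(v)$, and is 0 otherwise. By (4), $\eta_u\le\lambda r(v)$, so $|\eta_u\omega|\le1$. Conditionally on $v_1$,
$$\mathbb E\,e^{\eta_u\omega}\le1+\eta_u\big(F(v)+\lambda F(v)^2\big)\le1+\eta_u\Delta(v)\le e^{\eta_u\Delta(v)}.$$
Ville's inequality applies again. ∎

**Lemma 3.** *Fix a terminal $v=(u,I)$ and $\theta^*\in I$. With probability at least $1-\delta$, for all $n\le N$,*
$$\sum_{t\le n:\,u\text{ active}}\big(\ell_t(v)+\ln\theta^*(x_t)\big)\le\frac{2H+10\ln(1/\delta)}{q_u}.$$

*Proof.* In an active round, let $g$ be the derivative in step 3, whether or not that step is taken. Put
$$y=g(\theta_v-\theta^*)=\frac{\theta^*(x_t)}{\theta_v(x_t)}-1,\qquad f=y-\frac{y^2}8.$$
By the choice of intervals, $y\in[-\frac12,1]$ and $|g|\le1/|I|$. The summand of the lemma is
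$$\ln(1+y)\le y-y^2/4\le f-f^2/10,\tag{6}$$
where the last step uses $|f|\le\frac{17}{16}|y|$.

First consider the rounds in which step 3 updates $v$. Let $G$ and $\theta'$ be the new values of $G_v$ and $\theta_v$. Projection onto $I$ does not increase the distance to $\theta^*$. Expanding the square therefore gives
$$y\le\frac G8\big[(\theta_v-\theta^*)^2-(\theta'-\theta^*)^2\big]+\frac{2g^2}G.$$
Sum over these rounds. Each increase of $G$ by $g^2$ contributes $y^2/8$ to the telescoping sum. The initial term is at most $\frac18$, and $\sum g^2/G\le\ln(1+N)$. If $X_t$ indicates an update, we conclude that
$$\sum_tX_tf_t\le\tfrac18+2\ln(1+N)\le2H.$$

In an active round $X_t=1$ with probability $q_u$, and $f_t$ does not depend on that round's coins. By (6),
$$\mathbb E_te^{-X_tf_t/10}\le1-\tfrac{q_u}{10}\big(f_t-f_t^2/10\big)\le e^{-q_u\ln(1+y_t)/10}.$$
Ville's inequality gives $q_u\sum_t\ln(1+y_t)\le\sum_tX_tf_t+10\ln(1/\delta)$. ∎

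**Theorem 1.** *Phase I takes $O(D)$ expected operations per round. With probability at least $1-\delta$, for all $n\le2^H$ and all trees $\mathcal S$,*
$$\mathcal R_n(\rho,\mathcal S)\le O\Big(|\mathcal S|\,D^{2K(\mathcal S)+1}H^3\big(H\ln D+\ln\tfrac1\delta\big)\Big).$$

*Proof.* The running time was shown in Section 3.2. Consider the grid $\{k/(2N):0<k<2N\}$. Rounding a parameter towards $\frac12$ onto this grid increases the loss of a round by at most $\ln(1+1/N)$. At a total cost of at most 1, we may therefore assume that the optimal leaf parameters lie on the grid.

Take a union bound over Lemma 2(a), over Lemma 2(b) for every terminal, and over Lemma 3 for every terminal and every grid point in its interval. There are at most $4H(2D)^D$ terminals. With probability at least $1-\delta$, all these statements hold with $\ln(1/\delta)$ replaced by
$$\Phi=O\big(H\ln D+\ln(1/\delta)\big).$$

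Now fix any tree and grid parameters $\theta^*_c$. For each leaf choose a terminal $v_c=(c,I)$ with $\theta_c^*\in I$. By (3), $V_u\le Q_u(a)+\ln(3H)/\eta_u$ for every action $a$. Applying this at each node of the tree gives
$$V_\epsilon\le\sum_{c\in\mathcal S}L_{v_c}+\sum_{u}\frac{\ln(3H)}{\eta_u},$$
where $u$ ranges over the $2|\mathcal S|-1$ nodes of the tree.

Insert this into Lemma 2(a), and bound each $L_{v_c}$ by Lemma 2(b). Exactly one leaf is active in each round, so the terms $\ell_t(v_1)$ cancel. Lemma 3 then replaces $\ell_t(v_c)$ by $-\ln\theta^*_c(x_t)$. The total error is $O\big((\Phi+\ln 3H)\sum_u1/\eta_u\big)$, and (2) gives the result. ∎

### 3.4. Regret Analysis of Phase II

The mixture $\xi$ may have a singular prior, and its posterior may move back and forth between models. The uniform component of $\zeta$ forces that posterior to stay near the empirical frequencies on every sequence. Lemma 4 turns this into moment bounds, and Lemma 5 uses them to bound the error of (5).

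Let $\mathbb E_m$ denote expectation under the posterior of $\zeta$ at counts $m$. Then $p_\alpha(m)=\mathbb E_m\theta_\alpha$. Define
$$X_\alpha=\frac{\theta_\alpha}{p_\alpha(m)}-1,\qquad c_{\alpha\beta}=\mathbb E_mX_\alpha X_\beta,\qquad c_{\alpha\beta\gamma}=\mathbb E_mX_\alpha X_\beta X_\gamma.$$
The cells need not be distinct.

**Lemma 4.** *Let $t\ge8$ and $|m|\le t$. Put $\Lambda=20M\ln t$ and $\sigma_\alpha=\sqrt{\Lambda/(m_\alpha+1)}$. For every cell $\alpha$, and all cells $\beta,\gamma$ with counts at least $100\Lambda$,*
$$|c_{\alpha\beta}|=O(\sigma_\alpha\sigma_\beta),\qquad|c_{\alpha\beta\gamma}|=O(\sigma_\alpha\sigma_\beta\sigma_\gamma).$$

*Proof.* Let $\hat\theta$ be the empirical conditional frequencies, which maximize $\theta^m$. A context with counts $a,b$ contributes the factor $1/\big((a+b+1)\binom{a+b}a\big)$ to $\xi_{\rm unif}$. Its maximum likelihood is at most $1/\binom{a+b}a$. Hence
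$$\tfrac12(|m|+1)^{-M}\hat\theta^m\le\zeta(m)\le\hat\theta^m.\tag{7}$$

We first bound $X_\alpha$ everywhere. In the context of $\alpha$, mix $\hat\theta$ with weight $1/(t+1)$ on the symbol of $\alpha$. This shows that $\max_\theta\theta^{m+e_\alpha}\ge\hat\theta^m/(e(t+1))$. By (7),
$$p_\alpha(m)\ge\frac1{2e(t+2)^{M+1}}\ge t^{-4M}.$$
Thus $|X_\alpha|\le t^{4M}$.

Call $\theta$ *good* if $\theta^m\ge e^{-\Lambda}\hat\theta^m$. By (7), the remaining parameters have posterior probability at most $2(t+1)^Me^{-\Lambda}\le t^{-18M}$.

Write $m_z$ for the total count of context $z$. A good $\theta$ satisfies $m_z\,\mathrm{KL}(\hat\theta_z\|\theta_z)\le\Lambda$ for each $z$. The divergence is at least $\sum_x\big(\sqrt{\hat\theta_z(x)}-\sqrt{\theta_z(x)}\big)^2$. If $m_\beta\ge100\Lambda$, we obtain
$$\Big|\sqrt{\theta_\beta/\hat\theta_\beta}-1\Big|\le s:=\sqrt{\Lambda/m_\beta}\le0.1,$$
and so $|\theta_\beta/\hat\theta_\beta-1|\le2.1s$. Since $\hat\theta_\beta\ge1/t$, averaging over the posterior gives
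$$|p_\beta(m)/\hat\theta_\beta-1|\le2.1s+t^{1-18M}\le2.2s.$$
Therefore $|X_\beta|\le6s=O(\sigma_\beta)$ for all good $\theta$.

Next, $\mathbb E_m|X_\alpha|=O(\sigma_\alpha)$ for every cell. If $m_\alpha\ge100\Lambda$, this follows from the bounds above. Otherwise $\sigma_\alpha\ge1/\sqrt{101}$, while $\mathbb E_m|X_\alpha|\le2$ always holds.

Finally, split each moment into its good part and its remaining part. On the good part, bound $X_\beta$ and $X_\gamma$ pointwise and use the bound on $\mathbb E_m|X_\alpha|$. The remaining part contributes at most $t^{12M}t^{-18M}\le t^{-6}$. This is absorbed because every $\sigma$ is at least $1/t$. ∎

**Lemma 5.** *There is an absolute constant $c_0\ge8$ with the following property. Let $N\ge B^{c_0}$, and start Phase II at round $N+1$ from any counts with total at most $N$. Then (5) defines positive probabilities, and rounds $N+1,\dots,n$ take $O(n)$ operations when contexts are given as indices. With probability at least $1-\delta$, for all $n>N$,*
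$$\sum_{t=N+1}^n\ln\frac{p_t}{\tilde p_t}\le\ln\frac2\delta,$$
*where $p_t$ and $\tilde p_t$ are the probabilities given to $x_t$ by $\zeta$ at the current counts and by (5).*

*Proof.* Up to round $n$ there are at most $1+n/B+2M(n^{3/4}+1)$ refreshes. They cost $O(n+B^2n^{3/4})=O(n)$, because $n\ge B^8$. Everything else costs $O(1)$ per round.

For $t>N$ we have $M\le B\le t^{1/c_0}$ and $t\ge2^{c_0}$. Each smallness condition below therefore holds for all $t>N$ once $c_0$ is a large enough constant.

*Differences of the exact prediction.* Observing $\beta$ multiplies the posterior by $1+X_\beta$, and each $X_\alpha$ has mean zero. Thus
$$\frac{p_\alpha(m+e_\beta)}{p_\alpha(m)}=1+c_{\alpha\beta},\qquad\frac{p_\alpha(m+e_\beta+e_\gamma)}{p_\alpha(m)}=1+\frac{c_{\alpha\beta}+c_{\alpha\gamma}+c_{\alpha\beta\gamma}}{1+c_{\beta\gamma}}.$$
It follows that
$$\frac{\nabla_\beta p_\alpha}{p_\alpha}=c_{\alpha\beta},\qquad\frac{\nabla_\gamma\nabla_\beta p_\alpha}{p_\alpha}=\frac{c_{\alpha\beta\gamma}-c_{\beta\gamma}(c_{\alpha\beta}+c_{\alpha\gamma})}{1+c_{\beta\gamma}}.\tag{8}$$

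*One round.* Fix a round $t$, with recorded counts $m$ and buffer $\beta_1,\dots,\beta_j$, where $j<B$. None of the buffered cells triggered a refresh. Hence
$$m_{\beta_i}\ge(t-B)^{3/4}-B\ge\tfrac12t^{3/4}\ge100\Lambda.$$
Let $m^{(i)}=m+e_{\beta_1}+\dots+e_{\beta_i}$. Fix either cell $\alpha$ of the current context, and put
$$\varepsilon^2=2\Lambda t^{-3/4},\qquad\sigma^2=\Lambda/(m_\alpha+1).$$
Both $\varepsilon$ and $B\varepsilon\sigma\le\sqrt2B\Lambda t^{-3/8}$ are as small as we wish. Apply Lemma 4 and (8) at each $m^{(i)}$. For buffered cells $\beta,\gamma$ they give
$$|\nabla_\beta p_\alpha|=O(\varepsilon\sigma)\,p_\alpha,\qquad|\nabla_\gamma\nabla_\beta p_\alpha|=O(\varepsilon^2\sigma)\,p_\alpha.\tag{9}$$
In particular, the numbers $p_\alpha(m^{(i)})$ are all within a factor 2 of each other. The exact prediction is
$$p:=p_\alpha(m^{(j)})=p_\alpha(m)+\sum_{i\le j}\nabla_{\beta_i}p_\alpha(m^{(i-1)}).$$
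Let $U=\tilde p_\alpha/p-1$. By (9), $|U|=O(B\varepsilon\sigma)\le\frac12$. Both numbers in (5) are therefore positive. They sum to one because (5) is an affine combination of two distributions.

Averaging (5) over the random index cancels the first-order term:
$$p-\mathbb E_t\tilde p_\alpha=\sum_{k<i\le j}\nabla_{\beta_k}\nabla_{\beta_i}p_\alpha(m^{(k-1)}).$$
So $|\mathbb E_tU|=O(B^2\varepsilon^2\sigma)$. Using $1/(1+U)\le1-U+2U^2$, we get
$$\mathbb E_t[p/\tilde p_\alpha]\le1+O\big(B^2\varepsilon^2(\sigma+\sigma^2)\big).$$

*Summation.* Take $\alpha=(z_t,x_t)$, and let $k_t$ be its count just before round $t$. Then $k_t+1\le B(m_\alpha+1)$, so $\sigma+\sigma^2\le2\Lambda\sqrt{B/(k_t+1)}$. Since $M^2\le B$, there is an absolute constant $c$ for which
$$\mathbb E_t[p_t/\tilde p_t]\le e^{d_t},\qquad d_t=\frac{cB^{7/2}(\ln t)^2}{t^{3/4}\sqrt{k_t+1}}.$$
For each cell, $k_t$ takes distinct values at its different occurrences. If cell $\alpha$ occurs $n_\alpha$ times in $(T,2T]$, then
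$$\sum_{T<t\le2T}(k_t+1)^{-1/2}\le\sum_\alpha2\sqrt{n_\alpha}\le2\sqrt{2MT}.$$
The sum of $d_t$ over this block is thus $O(B^4(\ln T)^2T^{-1/4})$. Summing over $T=N,2N,4N,\dots$ gives $\sum_{t>N}d_t\le\ln2$ on every sequence, for large enough $c_0$. Ville's inequality applied to $\prod_t(p_t/\tilde p_t)e^{-d_t}$ completes the proof. ∎

**Theorem 2.** *Let $\xi$ be any Bayesian mixture of cost $C$ over binary sources with $M$ contexts, given as indices. There is a randomized predictor $\rho$ whose first $n$ rounds take $O(n)+(2MC)^{O(1)}$ operations, for every $n$. If the data do not depend on the current round's coins, then with probability at least $1-\delta$, for all $n$,*
$$-\ln\rho(x_{1:n})\le-\ln\xi(x_{1:n})+\ln(4/\delta).$$

*Proof.* Predict exactly with $\zeta$ for the first $N=\lceil B^{c_0}\rceil$ rounds, at a total cost of $O(BN)$. Then run Phase II from the current counts. Apply Lemma 5 and $\zeta\ge\xi/2$. ∎

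### 3.5. The Main Bound

SampledCTW replaces the expensive start-up of Theorem 2 with Phase I.

**Theorem 3.** *For every $n$, the first $n$ rounds of SampledCTW take $O(Dn)$ expected arithmetic operations. If the binary data do not depend on the current round's coins, then with probability at least $1-\delta$, simultaneously for all $n$ and all trees $\mathcal S$ in any variable ordering,*
$$\mathcal R_n(\rho,\mathcal S)\le\frac{|\mathcal S|}2\ln\Big(1+\frac n{|\mathcal S|}\Big)+O\Big(|\mathcal S|\,D^{2K(\mathcal S)+4}\big(D\ln D+\ln\tfrac1\delta\big)\Big).$$

*Proof.* Here $M=2^D$ and $C=O(D3^D)$. So $H=\lceil c_0\log_2B\rceil$ satisfies $\max(D,3)\le H=O(D)$ and $N\ge B^{c_0}$. Converting a context to an index costs $O(D)$. The time bound now follows from Theorem 1 and Lemma 5.

Apply both results with confidence parameter $\delta/2$. The regret on the whole sequence is at most the sum of the regrets on the two phases. Theorem 1 bounds the first. By Lemma 5 and $\zeta\ge\xi_{\rm III}/2$, the second exceeds the right-hand side of (1) by at most $\ln(8/\delta)$. ∎

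The coefficient $|\mathcal S|/2$ matches Rissanen's (1984) lower bound for a model with $|\mathcal S|$ free parameters. Randomization does not evade that bound, since averaging $\rho(x_{1:n})$ over the coins gives a deterministic predictor.

Because Phase II accepts any prior, linear time also suffices for a smaller coefficient when leaves share parameters.

**Corollary 1.** *Given $D$ and $s$, there is a randomized predictor with the running time of Theorem 3 that has the following guarantee, under the same assumption on the data. With probability at least $1-\delta$, for all $n$, all trees with at most $s$ leaves, and all leaf parameters taking $k$ distinct values, its loss exceeds that of the parametrized tree by at most*
$$\frac k2\ln\Big(1+\frac nk\Big)+D^{2K(\mathcal S)}(Ds)^{O(1)}\ln\frac2\delta.$$

*Proof.* There are $(Ds)^{O(s)}$ pairs consisting of such a tree and a colouring of its leaves by $\{1,\dots,s\}$. Let $\xi$ average over these pairs uniformly, with one KT estimator per colour. Its cost is $2^D(Ds)^{O(s)}$, so $H=O(D+s\ln(Ds))$. Its regret against the stated comparator is at most $\frac k2\ln(1+n/k)+O(s\ln(Ds))$. Use this bound in place of (1) in the preceding proof. ∎

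## 4. A Conditional Lower Bound

The class III algorithm has additive term $O(|\mathcal S|\ln D)$, so the factor $D^{2K}$ in Theorem 3 is not statistically necessary. We now show that a factor of this form is computationally necessary, under a standard conjecture.

In the *$K$-sparse noisy parity problem*, one receives independent samples $(a,y)$ with $a$ uniform in $\{0,1\}^D$. In the null case, $y$ is an independent fair bit. In the planted case, $y=\bigoplus_{i\in A}a_i$ with probability $\frac34$, for an unknown set $A$ of size $K$. The task is to distinguish the two cases. It is conjectured that there is a $c>0$ such that this requires time $D^{cK}$ for every large fixed $K$. See Feldman et al. (2009) for the role of this problem in learning theory, and Valiant (2015) for algorithms.

**Theorem 4.** *Let $z_t(i)=x_{t-i}$, $1\le K\le D$ and $T,R\ge1$. Suppose that, on every sequence and for every $n$, a predictor takes expected time at most $Tn$. Suppose also that, with probability at least $0.9$, its regret is at most $R\sqrt n$ against any given $K$-skip tree with $K+1$ leaves. Then $K$-sparse noisy parity can be distinguished from the null case with advantage at least $0.8$ in time $O(4^KD^4TR^2)$.*

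*Proof.* Write each of $m$ samples as a record $a_D\cdots a_1y$, and concatenate the records. The resulting sequence has length $n=m(D+1)$. Put
$$b=\frac1{8(D+1)},\qquad g=\frac{2^{-K}}{32(D+1)^2},$$
and take the least $m$ with $n\ge(100R/g)^2$. Run the predictor, aborting after $100Tn$ steps. Report "planted" if it finishes with loss at most $n\ln2-25$.

In the null case the sequence is uniform, so $\mathbb E[2^n\rho(x_{1:n})]=1$. By Markov's inequality, we report "planted" with probability at most $e^{-25}$.

In the planted case, consider the tree that reads the lags in $A$ in increasing order. At the first 0 it stops and predicts $\frac12$. If all $K$ bits are 1, it gives probability $(1+b)/2$ to the symbol $K\bmod2$. This is a $K$-skip tree with $K+1$ leaves.

Let $J_t$ indicate that all $K$ bits are 1. Let $s_t=\pm1$ according to whether $x_t$ is the favoured symbol. The tree's saving relative to $n\ln2$ is
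$$W=\sum_tJ_t\ln(1+bs_t)\ge\sum_tJ_t(bs_t-b^2).$$
At label positions $\mathbb E[J_ts_t]=2^{-K-1}$, and elsewhere this expectation is 0. A context contains at most one label, so $\mathbb EJ_t\le2^{1-K}$. Hence
$$\mathbb EW\ge bm2^{-K-1}-b^2n2^{1-K}=gn.$$

Changing one record changes at most $2(D+1)$ terms of $W$, each by at most $4b$. The Efron–Stein inequality gives $\operatorname{Var}W\le n$. Since $gn\ge100R\sqrt n$, Chebyshev's inequality shows that $W\ge gn/2$ with probability at least $0.99$.

The run is aborted with probability at most $0.01$. With probability at least $0.88$, the predictor therefore finishes and saves at least $gn/2-R\sqrt n\ge25$. The total time is $O(Tn)=O(4^KD^4TR^2)$. ∎

Under the conjecture, made in the same model of computation, $TR^2$ must be $D^{\Omega(K)}$. This holds even if regret of order $\sqrt n$ is tolerated. For a linear-time predictor, the exponent $2K+O(1)$ in Theorem 3 is thus optimal up to a constant factor.

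## 5. Discussion

Theorems 2 and 3 offer two ways to pay for variable ordering. One can pay a fixed amount of time and keep the regret of exact Bayesian inference. Or one can pay a fixed amount of regret and keep linear time from the first symbol. Averaging SampledCTW with ordinary CTW costs $\ln2$ and preserves the running time, so the guarantees of CTW can be retained as well.

The results are theoretical, and we report no experiments. The additive term is far larger than that of SkipCTS. Phase II begins only after exponentially many rounds, so on shorter sequences the operative guarantee is Theorem 1. That theorem still gives regret polynomial in $D$, at linear cost per symbol, for skip trees whose suffix tree representations are exponentially large. We do not know whether randomization is necessary, and we have not analysed finite precision.

The closest earlier work is on prediction with limited advice (Seldin et al., 2014), and especially Saad and Blanchard (2023). They obtain constant regret for bounded exp-concave losses by playing the midpoint of two sampled experts. Phase I takes from them this midpoint, the centring of loss estimates at a sampled expert, and the optimistic quadratic bias. Their regret is at least proportional to the number of experts, which for trees is exponential in $|\mathcal S|$. Lemma 1 and the accompanying exploration rule reduce this to a sum over the nodes of the comparator, for all $K$ at once.

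Recursions like (3) appear in nested bandits (Martin et al., 2022) and in learning for extensive-form games (Kozuno et al., 2021), with regret of order $\sqrt n$. Step 3 is the one-dimensional Online Newton Step of Hazan et al. (2007). Paying $1/\pi$ in place of $\ln(1/\pi)$ to save computation recalls universal search (Levin, 1973). Attias et al. (2026) trade regret for oracle calls by subsampling rounds in online classification. The starting point for Phase I was the remark of Bellemare et al. that sampling from SkipCTS is much cheaper than updating it.

The cost of stale predictions on individual sequences is familiar from delayed prediction (Weinberger & Ordentlich, 2002). Combining an exact snapshot with a sampled correction resembles variance-reduced optimization (Johnson & Zhang, 2013). The first identity in (8) is a discrete form of the standard relation between posterior sensitivity and covariance (see Giordano et al., 2018). To our knowledge, the bounded total loss in Theorem 2, for arbitrary priors and sequences, is new. Theorem 4 is a simple instance of a known method, the embedding of parity-type problems in sequences (Sharan et al., 2018).

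## 6. Conclusion

We have given a randomized predictor for binary sequences that has optimal leading-order regret against context trees in every variable ordering, at the expected amortized cost of Context Tree Weighting. The dependence on the number of skips survives only as an additive term in the regret. Under the sparse noisy parity conjecture, a term of that form cannot be avoided in linear time.
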